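# Sampling Fewer Than Half the Servers: Order-Optimal Response Times in Large Loss Systems with Adaptive Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a loss system with $n$ servers in which each arriving job samples $k(n)$ servers and runs, with linear speed-up, on the idle ones it finds, up to a cap $d$. Arrivals are Poisson, job sizes are exponential, and the load is $1-\beta n^{-\alpha}$ with $\alpha\in(0,1)$ and $\beta>0$. Earlier work treats the cap as a fixed constant. We ask what happens when jobs are fully parallelizable, so that the sample alone can limit their parallelism. Can this greedy scheme, which never queues or reallocates, match a fully pooled system?

Call a scheme order-optimal if its blocking probability vanishes and its mean response time is within a constant factor of the best that a size-unaware scheme, even one with queueing and preemption, can achieve at that blocking probability. We show that order-optimality in a precise sense, defined through a universal lower bound, is possible if and only if $k(n)/n$ stays in a compact subset of $(0,1/2)$. In that range it is attained by removing the cap. Outside that range, and in particular with full system access, no cap attains it.

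For uncapped jobs and $p=k/n$ in this range, put $\theta=1/\log_2\frac1{1-p}$ and $\ell=\min\{n^\alpha,n^{\theta/(1+\theta)}\}$. The mean response time is $\Theta(\ell/n)$ and the blocking probability is $\Theta((\ell/n)^\theta)$. The proof combines a sample-path state space collapse with Lyapunov drift arguments.

## 1 Introduction

A parallelizable job finishes sooner when it takes more servers, but it leaves fewer for the jobs that follow. If servers can be reallocated and jobs can wait, this conflict disappears under linear speed-up: the $n$ servers act as one server of rate $n$, and the mean response time at load $\lambda$ is $1/(n(1-\lambda))$. In a loss system with irrevocable allocations the conflict remains, because a job that finds only a few idle servers must keep that small allocation until it completes.

Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar [1] introduced such a system with two parameters. A job sees a random sample of $k(n)$ servers and greedily takes at most $d$ idle ones among them. For fixed $d$, they showed that blocking vanishes and the mean response time tends to $1/d$, both under full access and for suitable smaller samples. In their analysis, sampling is a restriction accepted in order to save messages.

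Sampling also has a second effect. A job that samples a fraction $p$ of the servers takes about a fraction $p$ of the idle capacity, so allocations shrink automatically as the system fills. This suggests removing the cap and letting the sample set the degree of parallelism. We ask how close the resulting scheme comes to complete pooling, and how large the sample should be.

### 1.1 Contributions

Throughout, job sizes are exponential, speed-up is linear, and $\lambda=1-\beta n^{-\alpha}$ with $\alpha\in(0,1)$ and $\beta>0$. Let $D$ be the response time of an accepted job, $P_b$ the blocking probability, and $m$ the mean number of idle servers. Every size-unaware scheme satisfies $m\,\mathbb E[D]\ge 1/2$ (Lemma 1). Our formal definition of *order-optimality* is that $P_b\to0$ and $m\,\mathbb E[D]=O(1)$.

- **Necessity.** Whatever the cap $d(n)$, the greedy scheme can be order-optimal only if
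$$0<\liminf k(n)/n\le\limsup k(n)/n<1/2$$
(Theorem 2). Thus the greedy scheme with full access is never order-optimal.

- **Sufficiency and exact orders.** Under this condition, the greedy scheme with $d\ge k$ is order-optimal. We determine $\mathbb E[D]$ and $P_b$ up to constant factors, and show that $D$ has a truncated power-law tail with exponent $\theta$ (Theorem 10).

- **The optimal trade-off.** For $h>\max\{1-\alpha,1/2\}$, the least mean response time of size-unaware schemes with $P_b=O(n^{-h})$ has order $n^{\min\{\alpha,h\}-1}$. Uncapped greedy assignment with a suitable sample attains this order (Corollary 11).

As an example, take the Halfin–Whitt regime $\alpha=1/2$. With full access and a cap $d$ dividing $n$, the system is an Erlang system with $n/d$ servers. It has $\mathbb E[D]=1/d$ and $P_b=\Theta(\sqrt{d/n})$. With no cap and $k=\lfloor n/4\rfloor$, we obtain $\mathbb E[D]=\Theta(n^{-1/2})$ and $P_b=\Theta(n^{-\theta/2})$, where $\theta/2\approx1.2$. Both measures improve polynomially on those for fixed $d$.

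The threshold $1/2$ has a simple origin. In heavy traffic, a run of $j$ arrivals with no departure has probability about $2^{-j}$, and it multiplies the next response time by about $(1-p)^{-j}$. These contributions are summable exactly when $p<1/2$.

The converse is harder. A departure returns only what an earlier arrival was given, so the servers could conceivably become fragmented among many small, slow jobs. Most of the paper is devoted to ruling this out.

### 1.2 Related Work

The closest work is [1] and its sequel [2], which treats concave speed-up. Both keep the maximum degree of parallelism fixed, so response times are of constant order. The effect of sample size on blocking for single-server jobs is studied in [3].

Another line of work concerns malleable jobs, whose allocations can change during service [4, 5, 6]. Our fully parallelizable jobs are the elastic jobs of [5], but we allow neither reallocation nor waiting. Multiserver jobs with fixed server needs are studied in [7]. The papers [8, 9] divide a capacity budget once and for all among servers with no queue, whereas here the division changes with every arrival and departure.

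Holding back part of a free resource is an old idea. It appears in the non-work-conserving processor partitioning policies of Rosti, Smirni, Serazzi and Dowdy [10], and in the dynamic buffer thresholds of Choudhury and Hahne [11]. We are not aware of an earlier heavy-traffic guarantee, or of the threshold $1/2$, for irrevocable allocations of this kind.

Our moment bounds follow the drift method of [12], in which a state space collapse is inserted into a stationarity identity. Transform recursions under multiplicative decrease are familiar from the analysis of AIMD algorithms [13].

### 1.3 General Notation and Organization

Asymptotic notation refers to $n\to\infty$, and inequalities are asserted for all sufficiently large $n$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. We freely intersect polynomially many such events when their bounds are uniform.

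Section 2 describes the model and the benchmark. Section 3 proves necessity, and Section 4 proves sufficiency. Section 5 concludes, and Appendix A collects three standard tail bounds.

## 2 System Model

There are $n$ unit-rate servers and no waiting room. Jobs arrive as a Poisson process of rate $n\lambda$, where $\lambda=1-\varepsilon$ and $\varepsilon=\beta n^{-\alpha}$. Their sizes are independent exponential variables with mean one. A job running on $a$ servers has *width* $a$ and completes at rate $a$.

**Greedy assignment scheme.** An arrival samples $k=k(n)$ servers uniformly without replacement. Let $A$ be the number of idle servers in the sample. The job is blocked if $A=0$. Otherwise it holds $\min\{d,A\}$ of these servers until it completes. We write $p=k/n$, and call the scheme *uncapped* if $d\ge k$.

The system is a finite Markov chain that can reach the empty state from every state, so it has a unique stationary distribution. In steady state, let $N$ be the number of jobs, $a_1,\dots,a_N$ their widths, and $I=n-\sum_i a_i$ the number of idle servers. Put $m=\mathbb E[I]$. Rate conservation and Little's law give

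$$m=n(\varepsilon+\lambda P_b),\qquad \mathbb E[N]=(n-m)\,\mathbb E[D].\tag{1}$$

Given the state, $A$ is hypergeometric with mean $pI$. By [14, Theorem 4], the expectation of a convex function of $A$ is at most its expectation under the $\mathrm{Binomial}(I,p)$ law. Hence, for $u\in(0,1]$,

$$\begin{aligned}\mathbb E[(1-u)^A\mid I]&\le(1-pu)^I,\\ \mathbb E[(1-u)^{I-A}\mid I]&\le(1-(1-p)u)^I,\\ \mathbb E[A^2\mid I]&\le p^2I^2+pI.\end{aligned}\tag{2}$$

We work with the uniformized chain, which has the same stationary distribution. Each *step* is an arrival with probability $b=\lambda/(1+\lambda)$. Otherwise it is a *tick*: a uniformly random server is chosen, and the job on that server, if any, departs. Note that $1-\varepsilon\le 2b\le1$.

### 2.1 Comparison with a Pooled System

A *size-unaware scheme* is any stationary, non-anticipating scheme that does not observe job sizes and discards jobs only on arrival. It may queue jobs, preempt them and change their widths. The identities (1) hold for all such schemes.

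**Lemma 1.** *Every size-unaware scheme with $P_b<1$ satisfies $\mathbb E[D]\ge 1/(2m)$.*

*Proof.* Let $\pi_j=\mathbb P(N=j)$. Departures occur at rate $n-I$, so balancing the flow between levels $j-1$ and $j$ gives $\mathbb E[n-I;N=j]\le n\pi_{j-1}$. Therefore
$$\pi_j\le\pi_{j-1}+\mathbb E[I/n;N=j].$$
Also $\pi_0=\mathbb E[I/n;N=0]$. Summing shows that $\pi_j\le m/n$ for every $j$.

If $U$ is an independent uniform variable on $[0,1]$, then $N+U$ has density at most $m/n$, and hence mean at least $n/(2m)$. Thus $\mathbb E[N]\ge(n-m)/(2m)$, and (1) completes the proof. ∎

The fully pooled queue without blocking has $m\,\mathbb E[D]=1$. By (1), $m$ is an increasing function of $P_b$. So if a scheme is order-optimal, no size-unaware scheme with the same or smaller blocking probability improves its mean response time by more than a constant factor.

## 3 Full System Access and Other Suboptimal Sample Sizes

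In this section the cap is arbitrary.

**Theorem 2.** *If the greedy scheme with cap $d(n)$ and sample size $k(n)$ is order-optimal, then $\liminf k(n)/n>0$ and $\limsup k(n)/n<1/2$.*

*Proof.* Let $W=\min\{d,A\}$, so that $\mathbb E[D]=\mathbb E[1/W\mid W\ge1]$. Since $\mathbb E[W]\le pm$, Jensen's inequality gives $m\,\mathbb E[D]\ge(1-P_b)/p$. This proves the first assertion. Since $\mathbb E[D]\ge1/d$, we also have $\liminf d/m>0$.

Suppose the second assertion fails. Along a subsequence, $p\to p_0\ge1/2$, $d/m\to d_0\in(0,\infty]$, and $I/m$ converges in distribution to some $Z$ with $\mathbb E[Z]\le1$. By (2), $\mathbb E[(A-pI)^2]\le m$, and by (1), $m\to\infty$. Consequently
$$(I/m,\ W/m)\Rightarrow(Z,\ w(Z)),\qquad w(z)=\min\{d_0,p_0z\}.$$

The map $T(z)=z-w(z)$ is continuous and nondecreasing. For bounded continuous $f\ge0$, stationarity gives $\mathbb E[f(I/m)]\ge b\,\mathbb E[f((I-W)/m)]$. In the limit, the law of $Z$ dominates one half of the law of $T(Z)$. The distribution function $F$ of $Z$ therefore satisfies
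$$F(T(z))\ge F(z)/2 .$$

Let $z_0=2$ and $z_{j+1}=T(z_j)$. Markov's inequality gives $F(z_0)\ge1/2$, so $F(z_j)\ge2^{-j-1}$. After finitely many iterations, each application of $T$ at least halves $z_j$, so $z_j\le C2^{-j}$. It follows that $F(z)\ge cz$ for small $z$, and hence $\mathbb E[1/Z]=\infty$.

For every fixed $L$,
$$m\,\mathbb E[D]\ge \mathbb E[\min\{m/W,L\}]-LP_b\ \longrightarrow\ \mathbb E[\min\{1/w(Z),L\}]\ge\mathbb E[\min\{1/Z,L\}].$$
Letting $L\to\infty$ contradicts order-optimality. ∎

The theorem concerns the greedy rule. A dispatcher with full information can of course imitate sampling.

## 4 Limited System Access

We now assume that the scheme is uncapped and that $p$ stays in a compact subset of $(0,1/2)$. It suffices to prove our bounds along subsequences on which $p$ converges, so we assume $p\to p_0\in(0,1/2)$. Define $\theta=\theta(n)>1$ and $\ell=\ell(n)$ by
$$(1-p)^\theta=\tfrac12,\qquad \ell=\min\{n^\alpha,\ n^{\theta/(1+\theta)}\}.$$

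The main task is to show that $N$ has order $\ell$. We describe the widths through
$$M(z)=\frac1n\sum_i a_i\,\mathbb 1(a_i\le z),\qquad R(u)=\frac1n\sum_i a_i(1-u)^{a_i}.$$
Thus $M(z)$ is the fraction of servers held by jobs of width at most $z$. Let $A_0$ denote the conditional probability, given the state, that an arrival is blocked.

### 4.1 Transform Estimates

**Lemma 3.** *Let $I'$ be the number of idle servers after one step. From every state and for every $u\in(0,1]$,*
$$\mathbb E[(1-u)^{I'}]\le\Big(\frac12+\frac1{pun}\Big)(1-(1-p)u)^I+(1-b)R(u)(1-u)^I .$$

*Proof.* By (2), arrivals contribute at most $\frac12(1-(1-p)u)^I$. Ticks contribute $(1-b)(I/n+R(u))(1-u)^I$. Since $1-u\le(1-pu)(1-(1-p)u)$ and $I(1-pu)^I\le1/(pu)$, we have
$$I(1-u)^I\le\frac{(1-(1-p)u)^I}{pu}.\qquad∎$$

The next lemma is a bound in the opposite direction. It allows a weight depending on $N$, which we will need when blocking affects the load.

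**Lemma 4.** *Let $g=g(N)\ge0$ be nondecreasing with $\mathbb E[g]>0$, and put $m_g=\mathbb E[gI]/\mathbb E[g]$. Uniformly in $g$ and $s\in[0,\log4]$,*
$$\mathbb E[ge^{-sI}]\ge c(1+sm_g)^{-\theta}\,\mathbb E[g],\qquad \mathbb E[gA_0]\ge c(1+m_g)^{-\theta}\,\mathbb E[g].$$

*Proof.* Put $\psi(s)=\mathbb E[ge^{-sI}]/\mathbb E[g]$. In the stationarity equation, keep only the arrival steps. An arrival cannot decrease $g$, so Jensen's inequality gives $\psi(s)\ge b\,\psi((1-p)s)$.

Let $j\ge0$ be the least integer with $(1-p)^j(1+sm_g)\le1$. Then $j\le1+\theta\log_2(1+sm_g)=O(\log n)$. Jensen's inequality also gives $\psi((1-p)^js)\ge e^{-1}$. Hence
$$\psi(s)\ge e^{-1}2^{-j}(1-\varepsilon)^j\ge c(1+sm_g)^{-\theta},$$
because $\varepsilon\log n\to0$.

If $I\le n/4$, then $A_0=\prod_{i=0}^{I-1}\frac{n-k-i}{n-i}\ge4^{-I}$. Thus $A_0\ge4^{-I}-4^{-n/4}$ in every state. Taking $s=\log4$ and using $m_g\le n$ proves the second bound. ∎

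### 4.2 State Space Collapse

We show that when $N$ is large, almost all servers are held by jobs of width $O(n/N)$. Consider the stationary uniformized chain at times $-n^2,\dots,0$, with time written as a subscript. A *window* is an interval of these times, and its length is the number of steps it contains.

**Lemma 5.** *Fix $\rho\in(0,1)$ and $\gamma>0$ with $(1-p_0)^{-\gamma}<2-\rho$. W.o.p., the following holds for every window, every $y\in(0,n]$ and every $z\ge1$. If the window has length $t$ and $M(y)\le\rho$ throughout it, then at most*
$$Ct(z/y)^\gamma+C\log^3n$$
*of its arrivals have $A\le z$.*

*Proof.* It suffices to treat integers $1\le z\le y\le n$. Since $b\to1/2$, we can fix $L\ge1$ and $\sigma<1$ such that
$$\Big(\frac12+\frac1{pL}\Big)(1-p)^{-\gamma}+(1-b)(\rho+e^{-L})\le\sigma.\tag{3}$$

For the chain started from a given state at time $0$, consider
$$\mathbb E\big[(1-u)^{I_j};\ M_s(y)\le\rho\text{ for }0\le s<j\big],$$
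and let $f_j(u)$ be its maximum over initial states. We claim that
$$f_j(u)\le(L/(uy))^\gamma+\sigma^j.\tag{4}$$

This is trivial if $j=0$ or $uy\le L$. If $uy>L$, then $un>L$, and $M(y)\le\rho$ implies $R(u)\le\rho+e^{-L}$. Lemma 3, applied to the last step, gives
$$f_{j+1}(u)\le\Big(\frac12+\frac1{pL}\Big)f_j((1-p)u)+(1-b)(\rho+e^{-L})f_j(u).$$
Now (4) follows by induction from (3).

Choose $j=O(\log n)$ with $\sigma^j\le n^{-\gamma}$. Mark the step ending at time $s$ if it is an arrival with $A\le z$ and $M(y)\le\rho$ at times $s-j-1,\dots,s-1$. We have $\mathbb 1(A\le z)\le2(1-\frac1{2z})^A$. By (2) and (4), given the history up to time $s-j-1$, this step is marked with probability at most
$$2f_j(p/(2z))\le C(z/y)^\gamma .$$

Apply (A1) of the appendix to each residue class of steps modulo $j+1$. W.o.p., every window of length $t$ contains at most $Ct(z/y)^\gamma+C\log^3n$ marked steps. If $M(y)\le\rho$ throughout the window, then every arrival with $A\le z$ after its first $j$ steps is marked. ∎

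Because $p_0<1/2$, we can choose $\gamma>1$ and $\rho>0$ satisfying the hypothesis of Lemma 5. From now on, $\gamma$ denotes this exponent. The next lemma is where $\gamma>1$ is essential.

**Lemma 6.** *W.o.p., the following hold for all $X\ge1$ and all windows $[-t,0]$ throughout which $N\le X$.*

1. *At most $Ct(X/n)^\gamma+C\log^3n$ arrivals in the window are blocked.*
2. *For every $z>0$, at most $CX(zX/n)^{\gamma-1}+C\log^5n$ jobs of width at most $z$ arrive in the window and are present at time $0$.*

*Proof.* If $N\le X$, then $M(\rho n/X)\le\rho$. Lemma 5 with $y=\rho n/X$ and $z=1$ gives the first statement.

For the second, fix a power of two $w$ with $1\le w\le\min\{z,n\}$, and consider jobs with widths in $[w,2w)$. Cut the window, backwards from time $0$, into blocks of $\lceil n/w\rceil$ steps, numbered $j=0,1,\dots$. The last block may be shorter. By Lemma 5, each block receives at most
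$$B=CX(wX/n)^{\gamma-1}+C\log^3n$$
such jobs.

By (A3), at most $6Be^{-j/2}+\log^2n$ of the jobs from block $j$ remain at time $0$, and none remain if $j\ge\log^2n$. Summing over $j$ gives $CX(wX/n)^{\gamma-1}+C\log^4n$. Summing over $w$ proves the statement, since $\gamma>1$. ∎

The next lemma says that narrow jobs and very wide jobs cannot both hold a fixed fraction of the servers. Narrow jobs release little capacity when they leave. The rest of the system is then overloaded, and it is forced to split its capacity into smaller pieces.

**Lemma 7.** *Fix $q,\delta,\kappa\in(0,1)$. There is $K\ge1$ such that, w.o.p., for all $y\in[1,n^{1-\kappa}]$,*
$$M_0(y)\ge q\quad\Longrightarrow\quad M_0(Ky)\ge1-\delta .$$

*Proof.* Choose $\gamma'>0$ with $(1-p_0)^{-\gamma'}<1+\delta/2$. Let $C'$ be the constant of Lemma 5 for the exponent $\gamma'$ and $\rho=1-\delta/2$. Choose $\eta\in(0,q]$ with $C'\eta^{\gamma'}\le q/16$, and put
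$$B=\frac{64}{q\delta\eta},\qquad J=\lceil B\rceil,\qquad K=\frac{B^J}\eta .$$

Suppose that $M_0(y)\ge q$ and $M_0(Ky)<1-\delta$. Fix $z\in[y/\eta,Ky]$, and let $\tau=\lfloor\delta n/(2z)\rfloor$. Then $\tau\ge cn^\kappa$. One step changes $M(y)$ by at most $y/n$ and $M(z)$ by at most $z/n$. Hence, throughout $[-\tau,0]$,
$$M(y)\ge q/2,\qquad M(z)\le1-\delta/2 .$$

W.o.p., the following three estimates hold in this window, simultaneously for all $y$ and $z$.

- By Lemma 5, at most $q\tau/16+o(\tau)$ arrivals have $A\le\eta z$.
- By (A2), at least $q\tau/4-o(\tau)$ ticks remove a job of width at most $y$.
- By (A2), the number of ticks exceeds the number of arrivals by at most $o(\tau)$.

Since $y\le\eta z$, the number of jobs wider than $\eta z$ increases over the window by at least $q\tau/4-q\tau/16-o(\tau)\ge q\tau/8$. So at least $q\tau/8$ such jobs are present at time $0$.

At most $q\tau/16$ jobs can be wider than $16n/(q\tau)$. Moreover $\tau\ge\delta n/(4z)$, so $16n/(q\tau)\le B\eta z$. It follows that
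$$M_0(B\eta z)-M_0(\eta z)\ge\frac{q\tau}{16}\cdot\frac{\eta z}{n}\ge\frac1B .$$

Apply this with $z=B^jy/\eta$ for $j=0,\dots,J$. The corresponding ranges of widths are disjoint, and together they hold a fraction at least $(J+1)/B>1$ of the servers. This is a contradiction. ∎

Call $\omega\in(0,1]$ *admissible* if, for every $\eta>0$, we have $N\le n^{\omega+\eta}$ w.o.p. Clearly $\omega=1$ is admissible.

**Lemma 8.** *Let $\omega$ be admissible. There is $\kappa\in(0,\omega/4]$ with the following property. For every $\delta\in(0,1)$ there is $K\ge1$ such that, w.o.p.,*
$$N\ge n^{\omega-\kappa}\quad\Longrightarrow\quad M(Kn/N)\ge1-\delta .$$

*Proof.* Put
$$\kappa_1=\min\{\alpha/2,\ \omega/4\},\qquad\kappa=\frac{\kappa_1(\gamma-1)}{4\gamma}.$$
Suppose that $x:=N_0\ge n^{\omega-\kappa}$, so that $x\ge n^{3\omega/4}$. We will show that, for a small constant $\eta>0$, w.o.p.
$$\text{at most }x/4\text{ jobs present at time }0\text{ have width at most }\eta n/x.\tag{5}$$
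At most $x/2$ jobs are wider than $2n/x$, so (5) implies $M_0(2n/x)\ge\eta/4$. Lemma 7 then completes the proof.

If $x>\eta n$, then (5) is trivial. Assume $x\le\eta n$, and let
$$t=\big\lceil\min\{xn^{\kappa_1},\ 4n\log(n/x)\}\big\rceil .$$

We first show that $N\le2x$ throughout $[-t,0]$. If not, consider the last time in this window at which $N=2x$. From then on $N\le2x$, and $N$ falls by $x$ in total. This fall is at most the number of ticks, minus the number of arrivals, plus the number of blocked arrivals. By (A2) and Lemma 6,
$$x\le\varepsilon t+\sqrt t\log n+Ct(x/n)^\gamma+C\log^3n .$$
The first, second and fourth terms are $o(x)$, by the choice of $\kappa_1$. The third is at most $Cx(x/n)^{\gamma-1}\log(n/x)$, which is at most $x/2$ when $\eta$ is small. This is a contradiction.

By Lemma 6 with $X=2x$, the jobs counted in (5) that arrived after time $-t$ number at most $Cx\eta^{\gamma-1}+C\log^5n$. This is at most $x/8$ when $\eta$ is small.

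It remains to count the jobs present at both times $-t$ and $0$. There are two cases.

*Case 1: $t\ge4n\log(n/x)$.* By (A3), their number is at most
$$6ne^{-t/(2n)}+\log^2n\le6\eta x+\log^2n,$$
which is at most $x/8$ when $\eta$ is small.

*Case 2: $t\ge xn^{\kappa_1}$.* By (A3), all these jobs arrived after time $-n^2$ and have width at most $z=(n/x)n^{-\kappa_1}\log^2n$. By admissibility and stationarity, w.o.p. we have $N\le X:=n^{\omega+\kappa}$ throughout $[-n^2,0]$. Since $X\le xn^{2\kappa}$, Lemma 6 bounds their number by
$$Cx\,n^{2\kappa\gamma-\kappa_1(\gamma-1)}\log^{2\gamma}n+C\log^5n=o(x).$$

In either case (5) follows. ∎

### 4.3 Performance Bounds

**Lemma 9.** *For every integer $r\ge1$, $\mathbb E[N^r]=O(\ell^r)$.*

*Proof.* Let $G$ be the generator of the continuous-time chain divided by $n$. Under $G$, arrivals occur at rate $\lambda$ and job $i$ departs at rate $a_i/n$.

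Let $\omega$ be admissible. Take $\kappa$ and $K$ from Lemma 8 with $\delta=p_0/32$, and put
$$Y=\big(N-\lceil n^{\omega-\kappa}\rceil\big)^+,\qquad u_r=\mathbb E[Y^r],\qquad u_0=1 .$$
We first show that $u_r=O(\ell^r)$ for every $r$, and then choose $\omega$.

*Step 1: a quadratic Lyapunov function.* Define
$$\Phi=\sum_i a_i^2+\frac{I^2}2,\qquad\Psi=I^2+\frac1n\sum_i a_i^3 .$$
Both are at most $n^2$. The Cauchy–Schwarz inequality gives $\sum_i a_i^2\le(n\sum_i a_i^3)^{1/2}$, and hence $\Phi\le2n\sqrt\Psi$.

An arrival changes $\Phi$ by $\frac32A^2-IA$. By (2) and $p<1/2$, the mean of this change is at most $-pI^2/4+I$. The departure of a job of width $a$ changes $\Phi$ by $Ia-a^2/2$. This is always at most $I^2-a^2/4$, and it is at most $Iz-a^2/4$ if $a\le z$.

Take $z=Kn/N\ge1$. In any state with $M(z)\ge1-\delta$, using $\lambda\ge1/2$, we obtain
$$G\Phi\le-\frac p8I^2+I+Iz+\delta I^2-\frac1{4n}\sum_i a_i^3\le-c\Psi+\frac{Cn^2}{N^2}.\tag{6}$$
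The same expressions for the jumps show that, in every state,
$$\sum_{\text{transitions}}(\text{rate})\,|\Delta\Phi|\le C\Psi.\tag{7}$$

*Step 2: idle capacity is small when $N$ is large.* Fix $r\ge1$. The variable $N$ increases at rate $\lambda(1-A_0)$ and decreases at rate $1-I/n$. Therefore
$$GY^{r+1}=(r+1)Y^r\Big(\frac In-\varepsilon-\lambda A_0\Big)+O(Y^{r-1}+1).\tag{8}$$

Consider the product rule
$$G(Y^{r+1}\Phi)=Y^{r+1}G\Phi+\Phi\,GY^{r+1}+\sum_{\text{transitions}}(\text{rate})\,\Delta(Y^{r+1})\,\Delta\Phi .$$
We bound its three terms as follows.

- By (6), the first is at most $-cY^{r+1}\Psi+Cn^2Y^{r-1}$, outside the exceptional event of Lemma 8. That event contributes $o(1)$ to the expectation, since all quantities are polynomially bounded in $n$.
- By (8) and $\Phi I/n\le2\Psi$, the second is at most $CY^r\Psi+Cn^2(Y^{r-1}+1)$.
- By (7), the third is at most $C(Y^r+1)\Psi$.

Since $\Psi\le n^2$, the terms $C(Y^r+1)\Psi$ are at most $\frac c2Y^{r+1}\Psi+C'n^2$ for a constant $C'$. The left side of the product rule has mean zero, so
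$$\mathbb E[Y^{r+1}\Psi]\le Cn^2(u_{r-1}+1).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E[Y^rI]\le\big(\mathbb E[Y^{r+1}I^2]\,u_{r-1}\big)^{1/2}\le Cn(u_{r-1}+1).\tag{9}$$

*Step 3: moments of $Y$.* Taking expectations in (8) and using (9),
$$\varepsilon u_r+\lambda\,\mathbb E[Y^rA_0]\le C(u_{r-1}+1).\tag{10}$$
We may assume $u_r>0$. Put $\Lambda=u_r/(u_{r-1}+1)$, which is at most $n$. For the weight $g=Y^r$, inequality (9) says that $m_g\le Cn/\Lambda$. Lemma 4 therefore gives $\mathbb E[Y^rA_0]\ge c(\Lambda/n)^\theta u_r$, and (10) becomes
$$\varepsilon+c(\Lambda/n)^\theta\le C/\Lambda .$$
Thus $\Lambda\le Cn^\alpha$ and $\Lambda\le Cn^{\theta/(1+\theta)}$, that is, $\Lambda\le C\ell$. Induction on $r$ gives $u_r=O(\ell^r)$.

*Step 4: choice of $\omega$.* Let $\alpha_*=\lim\log\ell/\log n\in(0,1)$. The admissible numbers form a closed interval containing $1$. Let $\omega$ be the least admissible number in $[\alpha_*,1]$.

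By Step 3 and Markov's inequality, $Y\le n^{\alpha_*+\eta}$ w.o.p. for every $\eta>0$. Hence $\max\{\omega-\kappa,\alpha_*\}$ is admissible, and minimality forces $\omega=\alpha_*$. For this choice, $N\le Y+\lceil n^{\alpha_*-\kappa}\rceil\le Y+\ell$, and the lemma follows. ∎

We can now prove the main result.

**Theorem 10.** *Let $\lambda=1-\beta n^{-\alpha}$ with $\alpha\in(0,1)$ and $\beta>0$. Suppose that $d(n)\ge k(n)$ and that $p=k(n)/n$ stays in a compact subset of $(0,1/2)$. Put $\theta=1/\log_2\frac1{1-p}$ and $\ell=\min\{n^\alpha,n^{\theta/(1+\theta)}\}$. Then the greedy scheme satisfies*
$$m=\Theta(n/\ell),\qquad\mathbb E[D]=\Theta(\ell/n),\qquad P_b=\Theta\big((\ell/n)^\theta\big).$$
*In particular, it is order-optimal. Moreover, there is $t_0>0$ such that, uniformly for $0\le t\le t_0$,*
$$\mathbb P(D>t)=\Theta\big((1+tn/\ell)^{-\theta}\big).$$

*Proof.* Let $\varphi(u)=\mathbb E[(1-u)^I]$. We first show that
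$$\varphi(u)\le C(1+un/\ell)^{-\theta},\qquad u\in(0,1].\tag{11}$$

Write $w=un/\ell$, and suppose that $w\ge4$. We always have $R(u)\le\min\{1,N/(un)\}$, so $R(u)\le w^{-1/2}$ unless $N>\ell\sqrt w$. By Lemma 9 with $r$ large, the latter event has probability at most $Cw^{-\theta-1}$. Lemma 3 and stationarity give
$$(1-w^{-1/2})\,\varphi(u)\le\Big(\frac12+\frac1{pw}\Big)\varphi((1-p)u)+Cw^{-\theta-1}.$$

Put $H(u)=1+(un/\ell)^\theta\varphi(u)$. Since $(1-p)^\theta=1/2$, the last inequality implies
$$H(u)\le(1+Cw^{-1/2})\,H((1-p)u).$$
Iterate until $w<4$, where $H\le1+4^\theta$. The values of $w$ decrease geometrically, so the product of the factors is bounded. Hence $H\le C$, which together with $\varphi\le1$ proves (11).

By (2) and (11),
$$P_b\le\varphi(p)\le C(\ell/n)^\theta\le C/\ell,$$
where the last step uses $\ell^{1+\theta}\le n^\theta$. Then (1) gives $m\le Cn/\ell$. Lemma 4 with $g=1$ now gives $P_b\ge c(\ell/n)^\theta$. Using (1) again,
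$$m\ge cn\max\{n^{-\alpha},(\ell/n)^\theta\}\ge cn/\ell .$$
Lemma 9 and (1) give $\mathbb E[D]\le C\ell/n$, and Lemma 1 gives the matching lower bound.

Finally,
$$(1-P_b)\,\mathbb P(D>t)=\mathbb E[e^{-tA}]-P_b .$$
For $0<t\le1$, inequalities (2) and (11) give
$$\mathbb E[e^{-tA}]\le\varphi(p(1-e^{-t}))\le C(1+tn/\ell)^{-\theta}.$$
Jensen's inequality and Lemma 4 give
$$\mathbb E[e^{-tA}]\ge\mathbb E[e^{-tpI}]\ge c(1+tn/\ell)^{-\theta}.$$
If $t\le t_0$ with $t_0$ small enough, then $P_b\le C(\ell/n)^\theta$ is at most half of this lower bound. ∎

Varying the sample fraction traces out the optimal trade-off between blocking and delay.

**Corollary 11.** *Fix $h>\max\{1-\alpha,1/2\}$. Every size-unaware scheme with $P_b=O(n^{-h})$ has $\mathbb E[D]=\Omega(n^{\min\{\alpha,h\}-1})$. There is $p_0\in(0,1/2)$ such that the uncapped greedy scheme with $k=\lfloor p_0n\rfloor$ has*
$$P_b=\Theta(n^{-h}),\qquad\mathbb E[D]=\Theta(n^{\min\{\alpha,h\}-1}).$$

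*Proof.* The lower bound follows from (1) and Lemma 1.

In Theorem 10, the blocking probability decays with exponent
$$\max\{\theta(1-\alpha),\ \theta/(1+\theta)\}.$$
As $\theta$ ranges over $(1,\infty)$, this exponent increases continuously from $\max\{1-\alpha,1/2\}$ to infinity. Choose $p_0$ so that it equals $h$. Then $\min\{\alpha,\theta/(1+\theta)\}=\min\{\alpha,h\}$. Rounding $p_0n$ changes $\theta$ by $O(1/n)$, which affects only the constants. ∎

## 5 Conclusion

For fully parallelizable jobs with exponential sizes in heavy traffic, sampling can replace the cap on parallelism. A greedy scheme that samples a fixed fraction of the servers below one half comes within a constant factor of complete pooling, without queueing or reallocation. With a vanishing fraction, or a fraction of one half or more, no choice of cap achieves this.

Several questions remain open. We have not identified the limit of $m\,\mathbb E[D]$, or the sample fraction that minimizes it. Our upper bounds assume $d\ge k$, although we expect a cap of order $m$ to suffice. They also require $\alpha>0$; at a fixed load $\lambda<1$, the heuristic of Section 1.1 suggests that the threshold is $1/(1+\lambda)$. Finally, it would be interesting to know how the threshold depends on the job size distribution.

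## Appendix A: Tail Bounds

Each bound below is applied only polynomially many times.

**(A1) Counting bound.** Suppose that events $E_i$ satisfy $\mathbb P(\bigcap_{i\in S}E_i)\le\prod_{i\in S}\pi_i$ for every set $S$, and let $\mu=\sum_i\pi_i$. The probability that at least $j$ of them occur is at most $\mu^j/j!\le(e\mu/j)^j$. Hence more than $6\mu+\log^2n$ of them occur with probability at most $2^{-\log^2n}$.

**(A2) Azuma–Hoeffding inequality** [14]. Consider a sum of $t$ adapted variables, each taking values in $[-1,1]$. It differs from the sum of their one-step conditional means by more than $\sqrt t\log n$ with probability at most $2e^{-(\log^2n)/2}$. We apply this to ticks minus arrivals, whose mean per step is $1-2b\le\varepsilon$. We also apply it to departures of jobs of width at most $y$, whose conditional mean per step is $(1-b)M(y)\ge M(y)/2$.

**(A3) Survival bound.** Fix a set of at most $B$ jobs present at time $-t$, determined by the history up to that time, each of width at least $w$. These jobs occupy disjoint servers. Given the history, any $j$ of them all survive until time $0$ with probability at most
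$$\big(1-(1-b)jw/n\big)^t\le e^{-jwt/(2n)}.$$
By (A1), w.o.p. at most $6Be^{-wt/(2n)}+\log^2n$ of them survive. If $wt\ge n\log^2n$, a union bound shows that w.o.p. none of them survives.
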